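# A Short Proof of Box-TDIness in Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornaz, Grappe and Lacroix proved that six standard linear systems, associated with the cuts, cycles, multicuts and $T$-joins of a graph, are box-TDI exactly when the graph is series-parallel (for $T$-joins, the property is required for all even sets $T$). We give a short proof of both directions. Its core is an explicit rounding. In a series-parallel graph, edge weights satisfying the cut condition can be laid out as intervals so that counting the points of any translate of $\mathbb Z$ in these intervals gives a feasible integer multiflow instance. No earlier multiflow theorem, polyhedral description or TDIness result is needed.

*Keywords:* box-TDI system, series-parallel graph, multiflow, rounding

## 1. Introduction

Let $Ax\ge b$ be a rational system, with nonnegativity constraints counted among its rows. For a cost vector $c$ and bounds $\ell\le u$, linear programming duality reads

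$$
\min\{c^\top x: Ax\ge b,\ \ell\le x\le u\}=\max\{b^\top y+\ell^\top z^1-u^\top z^2: A^\top y+z^1-z^2=c,\ \ y,z^1,z^2\ge \mathbf 0\}. \tag{1}
$$

Bounds are rational or infinite. The multiplier of an infinite bound is zero and contributes nothing. The system is *box-totally dual integral* (*box-TDI*) if, for all bounds and all integer $c$ with finite optimum, the maximum is attained by an integer vector. It is *TDI* if this holds when no bounds are imposed. For integer $A$, as in all our applications, listing $x\ge\mathbf 0$ separately gives the same notions, since the dual slacks are then integer. General references are Cook [3] and Schrijver [12, Chapter 22].

Series-parallel graphs are characterized by the TDIness of several systems for cuts, cycles and $T$-joins [13, Corollary 29.9c], and of one for multicuts [4]. Cornaz, Grappe and Lacroix [5] strengthened these characterizations to box-TDIness. Chervet, Grappe and Robert [2] applied their theorem to conservative functions, and Barbato et al. [1] obtained a related characterization for the flow cone.

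The proof in [5] goes through multiflows. It treats the cut cone by combining Seymour's description of that cone and his integer multiflow theorem [14] with an analysis of the extreme points of an auxiliary polyhedron. It reaches the $T$-join systems through box Hilbert bases, the description of the $T$-join polytope, a theorem on dominants, and the known TDIness of the system for the $T$-join dominant. Necessity is quoted from [4, 13]. We know of no other proof of the theorem.

*Contribution.* We prove the full theorem of [5] using only linear programming duality and the elementary graph facts listed below. One induction constructs both a rounding of the edge weights and an integer multiflow for the rounded weights. Averaging then yields integer dual optima for all six systems. Necessity follows from three variants of one example.

Several ingredients are borrowed. The series and parallel reductions are the usual ones and appear in the Appendix of [5]. Rounding intervals against a shifted copy of $\mathbb Z$ is Madow's systematic sampling [10]. Claim 3 is a variant of Cook's criterion [3]; see also [2]. Changing signs on a minimum $T$-join goes back to Guan [8], and such sign changes are used in [5, 13]. A related rounding theorem for total flows in series-parallel digraphs is proved in [11], by a reduction to single-commodity flows. What we add is the placement of the intervals in Lemma 6, and the direct passage from it to all six systems.

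*Outline.* Section 2 lists the systems and proves the theorem. Section 3, which the proof does not use, gives two consequences for multiflows. The induction on the graph is in the Appendix.

*Definitions.* A graph $G=(V,E)$ may have loops and parallel edges. A *cycle* is an edge set in which all degrees are even. A *cut* is a set $\delta(U)$, consisting of the edges with exactly one end in $U\subseteq V$. *Circuits* and *bonds* are the minimal nonempty cycles and cuts, respectively. For $T\subseteq V$ of even size, a *$T$-join* is an edge set whose set of odd-degree vertices is $T$, and a *$T$-cut* is a cut $\delta(U)$ with $|U\cap T|$ odd. A $T$-join exists if and only if every component contains an even number of vertices of $T$. If $J$ is a $T$-join, then so is $J\triangle C$ for every cycle $C$, and

$$|J\cap\delta(U)|\equiv|U\cap T|\pmod 2\qquad\text{for all }U\subseteq V. \tag{2}$$

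A graph is *series-parallel* if it has no $K_4$ minor. We use two classical properties of such a graph $G$ [6, 7].

- If $G$ has an edge, then it has a loop, two parallel edges, or a vertex of degree one or two.
- $G$ is planar, and its planar dual $G^*$ is series-parallel. The cycles of each of $G$ and $G^*$ are the cuts of the other.

We write $\chi^F$ for the incidence vector of $F$, $x(F)$ for $\sum_{e\in F}x_e$, and $x^+$ for the positive part of $x$. A *rounding* of $w\in\mathbb R^E$ is an integer vector $v$ with $\lfloor w\rfloor\le v\le\lceil w\rceil$. The vector $w$ satisfies the *cut condition* if $w(D)\ge0$ for every cut $D$.

Given $v\in\mathbb Z^E$, call an edge $e$ *positive* or *negative* according to the sign of $v_e$. A *routing* of $v$ is a list of circuits, with repetitions allowed, such that:

- each circuit contains exactly one negative edge;
- each edge $e$ lies in at most $|v_e|$ of the circuits, and in exactly $|v_e|$ of them if $e$ is negative.

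If a routing exists, $v$ is *routable*. Thus a routing is an integer multiflow in which the negative edges are demands and the positive edges are capacities.

## 2. Series-parallel graphs and their box-TDI systems

### 2.1. The six systems...

In the following systems, $U$ ranges over the subsets of $V$ and $C$ over the circuits of $G$.

$$
\begin{array}{lll}
\text{(Cycle cone)} & x\ge\mathbf 0,\quad x(\delta(U)\setminus\{e\})-x_e\ge0 & \text{for } e\in\delta(U);\\[3pt]
(T\text{-join}) & \mathbf 0\le x\le\mathbf 1,\quad x(\delta(U)\setminus F)-x(F)\ge1-|F| & \text{for } F\subseteq\delta(U),\ |U\cap T|+|F|\text{ odd};\\[3pt]
(T\text{-join dominant}) & x\ge\mathbf 0,\quad x(\delta(U))\ge1 & \text{for } |U\cap T|\text{ odd};\\[3pt]
\text{(Cut cone)} & x\ge\mathbf 0,\quad x(C\setminus\{e\})-x_e\ge0 & \text{for } e\in C;\\[3pt]
\text{(Cut)} & \mathbf 0\le x\le\mathbf 1,\quad x(C\setminus F)-x(F)\ge1-|F| & \text{for } F\subseteq C,\ |F|\text{ odd};\\[3pt]
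\text{(Multicut)} & \mathbf 0\le x\le\mathbf 1,\quad x(C\setminus\{e\})-x_e\ge0 & \text{for } e\in C.
\end{array}
$$

At a $T$-join $J$, the inequality of ($T$-join) given by $U$ and $F$ has slack

$$|(J\cap\delta(U))\triangle F|-1, \tag{3}$$

which is nonnegative by (2). So $T$-joins satisfy ($T$-join) and its subsystem ($T$-join dominant). Taking $T=\emptyset$ and $|F|=1$ shows that cycles satisfy (Cycle cone). Since cuts meet circuits evenly, the same computation shows that cuts satisfy the last three systems.

### 2.2. ... and why they are box-TDI

**Theorem 1** (Cornaz, Grappe and Lacroix [5]). *For every graph $G=(V,E)$, the following are equivalent:*

*(i) $G$ is series-parallel;*

*(ii) (Cut cone) is box-TDI;*

*(iii) (Cycle cone) is box-TDI;*

*(iv) ($T$-join) is box-TDI for every $T\subseteq V$ of even size;*

*(v) (Cut) is box-TDI;*

*(vi) (Multicut) is box-TDI;*

*(vii) ($T$-join dominant) is box-TDI for every $T\subseteq V$ of even size.*

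*Proof.* We use two claims. The first is proved in the Appendix.

**Claim 2.** *In a series-parallel graph, every vector $w$ satisfying the cut condition is a convex combination of routable roundings of $w$.*

**Claim 3.** *Suppose that for every nonnegative combination $w$ of the rows of $A$ there is a solution $p$ of $Ax\ge b$ with the following property: $w$ is a convex combination of roundings of $w$, each of which is a nonnegative integer combination of rows tight at $p$. Then $Ax\ge b$ is box-TDI.*

*Proof.* Let $c$ be integer and let $(y,z^1,z^2)$ attain the maximum $\mu$ in (1). Put $w=A^\top y$ and take $p$ as in the hypothesis. As $\ell\le u$, we may assume $z^1=(c-w)^+$ and $z^2=(w-c)^+$. Define

$$\varphi(v)=p^\top v+\ell^\top(c-v)^+-u^\top(v-c)^+ .$$

Since $c$ is integer, on the box $\lfloor w\rfloor\le v\le\lceil w\rceil$ each $c_e-v_e$ is zero or has the sign of $c_e-w_e$. Hence $\varphi$ is finite and affine on this box. Also $p^\top w=y^\top Ap\ge b^\top y$, so $\varphi(w)\ge\mu$. One of the given roundings $v$ therefore has $\varphi(v)\ge\mu$.

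Write $v=A^\top\bar y$, where $\bar y\ge\mathbf 0$ is integer and supported on rows tight at $p$. Then $b^\top\bar y=p^\top v$. So $(\bar y,(c-v)^+,(v-c)^+)$ is an integer dual solution of value $\varphi(v)\ge\mu$. ∎

$(i)\Rightarrow(iii),(iv),(vii)$: Consider one of these three systems, with $T=\emptyset$ in the case of (Cycle cone). If $G$ has no $T$-join, then a component containing an odd number of vertices of $T$ gives the inequality $0\ge1$, and there is nothing to prove.

Otherwise, let $w$ be a nonnegative combination of the rows, and let $J$ be a $T$-join minimizing $w(J)$. For (Cycle cone) we take $J=\emptyset$. This is a minimizer, because every cycle $C$ satisfies the system and so has $w(C)\ge0$. We verify the hypothesis of Claim 3 with $p=\chi^J$.

Let $\sigma$ be the linear map that negates the coordinates in $J$. For every cycle $C$ of $G$,

$$(\sigma w)(C)=w(J\triangle C)-w(J)\ge0 .$$

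Thus $\sigma w$ satisfies the cut condition in $G^*$. By Claim 2, it is a convex combination of roundings $v$ that are routable in $G^*$. Then $w$ is the same combination of the vectors $\sigma v$, which are roundings of $w$.

Fix such a $v$. The circuits of its routing are bonds of $G$, so $v$ is a sum, with repetitions, of vectors of two kinds:

- $\chi^{B\setminus\{e\}}-\chi^{\{e\}}$, where $B$ is a bond of $G$, the edge $e\in B$ is negative, and the other edges of $B$ are positive;
- $\chi^{\{f\}}$, where $f$ is positive (these account for unused capacity).

The map $\sigma$ sends a vector of the first kind to

$$\chi^{B\setminus F}-\chi^F,\qquad\text{where } F=(J\cap B)\triangle\{e\}.$$

By (2) this is a row of ($T$-join), and by (3) it is tight at $p$. A vector of the second kind is sent to the row of $x_f\ge0$ if $f\notin J$, and to the row of $-x_f\ge-1$ if $f\in J$. This row is also tight at $p$.

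It remains to check that these rows belong to the system under consideration.

- For ($T$-join) there is nothing more to check.
- For (Cycle cone), $J=\emptyset$. So $F=\{e\}$, and no upper bound is used.
- For ($T$-join dominant), $w\ge\mathbf 0$ and hence $\sigma v\ge\mathbf 0$. Negative edges therefore lie in $J$ and positive edges lie outside $J$. So $J\cap B=\{e\}$ and $F=\emptyset$, and again no upper bound is used.

Claim 3 now applies.

$(i)\Rightarrow(ii),(v),(vi)$: The only cuts used to express $\sigma v$ were bonds. The argument therefore also applies to the subsystems of (Cycle cone) and ($\emptyset$-join) in which $\delta(U)$ is required to be a bond. For the series-parallel graph $G^*$, these subsystems are (Cut cone) and (Cut) of $G$. Finally, (Multicut) is (Cut cone) with the bounds $x\le\mathbf 1$ added, and adding bounds preserves box-TDIness.

*Each of $(ii)$–$(vii)$ implies $(i)$:* Suppose that $G$ has a $K_4$ minor. Choose four disjoint trees in $G$, with vertex sets $V_0,\dots,V_3$, any two of which are joined by an edge. Let $Y$ be the set of edges of these trees. For $\{i,j,k\}=\{1,2,3\}$, choose an edge $e_k$ between $V_0$ and $V_k$, and an edge $f_k$ between $V_i$ and $V_j$. Let $Z$ be the set of all remaining edges.

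There is a circuit $C_k$ consisting of $e_i,e_j,f_k$ and edges of $Y$. The cut $D_k=\delta(V_k)$ consists of $e_k,f_i,f_j$ and edges of $Z$. Let $T$ consist of one vertex from each of the four trees, and let $J$ be a $T$-join contained in the tree $Y\cup\{e_1,e_2,e_3\}$. As $J$ meets each $T$-cut $D_k$, it contains $e_1,e_2,e_3$.

Use the bounds in (1) to fix variables as in the table, and minimize the sum of the three variables indicated.

| Systems | Fixed variables | Variables summed | Feasible point |
|---|---|---|---|
| (Cut cone), (Cut), (Multicut) | $0$ on $Y$; $\frac13$ on each $f_k$ | $x_{e_1},x_{e_2},x_{e_3}$ | $\frac12\chi^{\emptyset}+\frac16\sum_k\chi^{D_k}$ |
| (Cycle cone) | $0$ on $Z$; $\frac13$ on each $e_k$ | $x_{f_1},x_{f_2},x_{f_3}$ | $\frac12\chi^{\emptyset}+\frac16\sum_k\chi^{C_k}$ |
| ($T$-join), ($T$-join dominant) | $0$ on $Z$; $\frac23$ on each $e_k$ | $x_{f_1},x_{f_2},x_{f_3}$ | $\frac12\chi^{J}+\frac16\sum_k\chi^{J\triangle C_k}$ |

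The three points are convex combinations of cuts, cycles and $T$-joins respectively, so they satisfy their systems. Each takes the fixed values and gives the value $\frac16$ to every summed variable.

On the other hand, the systems in the three lines contain, respectively, the inequalities

$$x(C_k\setminus\{f_k\})\ge x_{f_k},\qquad x(D_k\setminus\{e_k\})\ge x_{e_k},\qquad x(D_k)\ge1\qquad(k=1,2,3).$$

These force any two of the summed variables to add up to at least $\frac13$. The optimum is thus $\frac12$ in every case. But $b$ is integer and the finite bounds lie in $\frac13\mathbb Z$, so every integer dual solution has value in $\frac13\mathbb Z$. Hence none of the six systems is box-TDI. □

## 3. Trader multiflow by rounding

Let $G=(V,E)$ be a supply graph with capacities $c\in\mathbb Z_+^E$ and prices $u\in\mathbb Z_+^E$. Let $H=(V,R)$ be a demand graph with demands $d\in\mathbb Z_+^R$ and profits $\ell\in\mathbb Z_+^R$. Write $G+H$ for the graph whose edge set is the disjoint union of $E$ and $R$. The *trader multiflow problem* of [5] is to maximize $\ell^\top z^1-u^\top z^2$ over the integer vectors $z^1,z^2\ge\mathbf 0$ for which $(c+z^2,-d-z^1)$ is routable in $G+H$.

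**Corollary 4.** *Suppose that $G+H$ is series-parallel. If $z^1,z^2\ge\mathbf 0$ are real and $(c+z^2,-d-z^1)$ satisfies the cut condition, then some rounding of $(z^1,z^2)$ is feasible for the trader multiflow problem and has at least the same value.*

*Proof.* Since $c$ and $d$ are integer, Claim 2 expresses $(z^1,z^2)$ as a convex combination of feasible roundings. Take the best one. □

The explicit rounding in the Appendix also divides an integer instance into nearly equal parts.

**Corollary 5.** *Let $G$ be series-parallel, let $w\in\mathbb Z^E$ satisfy the cut condition, and let $k$ be a positive integer. Then $w$ is a sum of $k$ routable roundings of $w/k$.*

*Proof.* Apply Lemma 6 to $w/k$. Hermite's identity $\sum_{j=0}^{k-1}\lfloor t+j/k\rfloor=\lfloor kt\rfloor$ gives

$$\sum_{j=0}^{k-1}v_e(j/k)=\lfloor ka_e+w_e\rfloor-\lfloor ka_e\rfloor=w_e .\qquad\square$$

The case $k=1$ is Seymour's theorem that the cut condition suffices in series-parallel graphs [14]. The case $k=2$ gives equitable bipartitions in the sense of Lancini and Pisanu [9].

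The rounding in Corollary 4 is combinatorial, but it starts from a fractional solution. It does not by itself give the combinatorial algorithm for the trader multiflow problem asked for in [5].

## Appendix A.

We give each edge $e$ an oriented interval, from $a_e$ to $a_e+w_e$, and count with sign the points of $\mathbb Z-\theta$ in it. Parallel edges receive consecutive intervals, and edges in series receive nested ones.

**Lemma 6.** *Let $G=(V,E)$ be series-parallel and let $w\in\mathbb R^E$ satisfy the cut condition. There exists $a\in\mathbb R^E$ such that, for every $\theta\in\mathbb R$, the vector $v=v(\theta)$ defined by*

$$v_e=\lfloor\theta+a_e+w_e\rfloor-\lfloor\theta+a_e\rfloor\qquad(e\in E)$$

*is routable.*

*Proof.* We use induction on $|E|$, the case $E=\emptyset$ being trivial. In each case below we remove one edge, obtain $a$ on the other edges by induction, and choose the missing entry independently of $\theta$. We then fix $\theta$ and extend a routing from the smaller graph.

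*Case 1: $e$ is a loop or has an end of degree one.* Delete $e$. Every cut of the new graph is a cut of $G$, so induction applies. Set $a_e=0$. If $e$ is not a loop, then $\{e\}$ is a cut, so $w_e\ge0$ and $v_e\ge0$. Thus either $v_e\ge0$ and we keep the routing, or $e$ is a negative loop and we add $|v_e|$ copies of the circuit $\{e\}$.

*Case 2: $e$ and $f$ are parallel.* Delete $f$ and give $e$ the weight $w_e+w_f$. A cut contains both edges or neither, so the cut condition is preserved. Apply induction and set

$$a_f=a_e+w_e .$$

Then the rounded weight of $e$ in the smaller graph is

$$\lfloor\theta+a_e+w_e+w_f\rfloor-\lfloor\theta+a_e\rfloor=v_e+v_f .$$

If $v_ev_f\ge0$, then $|v_e+v_f|=|v_e|+|v_f|$. Distribute the circuits through $e$ between $e$ and $f$, giving at most $|v_e|$ to $e$ and at most $|v_f|$ to $f$. When $v_e+v_f<0$, both numbers are attained.

If $v_ev_f<0$, give all these circuits to whichever of the two edges has the larger absolute value; there are no such circuits in case of a tie. Then add $\min(|v_e|,|v_f|)$ copies of the circuit $\{e,f\}$. In both situations we obtain a routing of $v$.

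*Case 3: neither case applies.* Then some vertex has degree two. Name its edges $e$ and $f$ so that $w_e\le w_f$. As $\{e,f\}$ is a cut, $w_f\ge|w_e|$. Contract $f$. Every cut of the new graph is a cut of $G$, so induction applies. Set

$$a_f=\min(a_e,\ a_e+w_e).$$

The interval $[a_f,a_f+w_f]$ contains both $a_e$ and $a_e+w_e$. Since $t\mapsto\lfloor\theta+t\rfloor$ is nondecreasing, $v_f\ge|v_e|$. Add $f$ to every circuit of the routing that contains $e$. This gives circuits of $G$. The edge $f$ is not negative and is used at most $|v_e|\le v_f$ times, so we have a routing of $v$. □

*Proof of Claim 2.* Take $a$ from Lemma 6, and write $\{t\}$ for the fractional part of $t$. Then

$$v_e(\theta)=\lfloor\{\theta+a_e\}+w_e\rfloor .$$

This equals $\lfloor w_e\rfloor+1$ on a subset of $[0,1)$ of measure $\{w_e\}$, and equals $\lfloor w_e\rfloor$ on the rest. Hence every $v(\theta)$ is a rounding of $w$, and $\int_0^1v(\theta)\,d\theta=w$. As $v$ takes finitely many values, all routable, this is the required convex combination. ∎

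## References

[1] M. Barbato, R. Grappe, M. Lacroix, E. Lancini, R. Wolfler Calvo, The Schrijver system of the flow cone in series-parallel graphs, Discrete Applied Mathematics, doi:10.1016/j.dam.2020.03.054.

[2] P. Chervet, R. Grappe, L.-H. Robert, Principally box-integer polyhedra and equimodular matrices, arXiv:1804.08977 (2018).

[3] W. Cook, On box totally dual integral polyhedra, Mathematical Programming 34 (1986) 48–61.

[4] D. Cornaz, Max-multiflow/min-multicut for G+H series-parallel, Discrete Mathematics 311 (2011) 1957–1967.

[5] D. Cornaz, R. Grappe, M. Lacroix, Trader multiflow and box-TDI systems in series-parallel graphs, Discrete Optimization 31 (2019) 103–114.

[6] G. A. Dirac, A property of 4-chromatic graphs and some remarks on critical graphs, Journal of the London Mathematical Society 27 (1952) 85–92.

[7] R. J. Duffin, Topology of series-parallel networks, Journal of Mathematical Analysis and Applications 10 (1965) 303–318.

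[8] M. Guan (Kwan Mei-Ko), Graphic programming using odd or even points, Chinese Mathematics 1 (1962) 273–277.

[9] E. Lancini, F. Pisanu, Polyhedra admitting equitably subpartitionable descriptions, arXiv:2610.13244 (2026).

[10] W. G. Madow, On the theory of systematic sampling, II, Annals of Mathematical Statistics 20 (1949) 333–354.

[11] M. Majthoub Almoghrabi, M. Skutella, P. Warode, Integer and unsplittable multiflows in series-parallel digraphs, arXiv:2412.05182 (2024).

[12] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[13] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[14] P. D. Seymour, Matroids and multicommodity flows, European Journal of Combinatorics 2 (1981) 257–290.
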